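# Instance-Optimal Weight Summarization under Arbitrary Capacity Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighted data points with recurring keys flow through a network toward a collector. Each node can pass on a limited number of records, and the collector must estimate the weight of every key without bias. We determine the least sum of per-key variances that sampling can achieve, up to a constant factor in the capacities, for every tree, every choice of capacities $k_v\ge1$, and every data set with nonnegative weights. It is the value of an explicit convex program, and it is attained by a composable operator that sees only its own input.

For $0<\varepsilon\le1$, with room for $(1+\varepsilon)k_v+2$ records at node $v$, the operator is within a factor $O(\varepsilon^{-3})$ of a clairvoyant sampling scheme with capacities $k_v$. The same holds on DAGs with fixed routes, given an additive logarithmic amount of room. We also prove a converse for arbitrary unbiased protocols on trees, allowing coding, interaction and shared randomness. With $O(b_v)$ *records* per edge, the operator is as accurate on a data set $D$ as any protocol with $b_v\ge1$ *bits* per edge is in the worst case over data sets obtained by lowering weights in $D$. In contrast, variance-optimal sampling at every node can lose an unbounded factor, even after any constant-factor increase in capacity.

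## 1. INTRODUCTION

We study the estimation of aggregate weights from *unaggregated* data. Each data point has a key and a nonnegative weight, and the weight $w(i)$ of key $i$ is the sum over its points. A *weight summary* assigns random adjusted weights $A(i)$ with $\mathsf E[A(i)]=w(i)$. Its accuracy is measured by $\Sigma V=\sum_i\mathrm{Var}[A(i)]$. For summaries that preserve total weight, $\Sigma V$ determines the average variance over subsets of keys of each size [17].

### 1.1 Information Flows with Unequal Capacities

Cohen, Duffield, Kaplan, Lund and Thorup [5] model resource limits by an *information flow tree* (IFT). Each node adds up the summaries it receives and reduces the result to fit its capacity. Streams, server farms and measurement hierarchies are all special cases. They ask for the most accurate summary that respects all capacities, and propose SA[VarOpt], which applies the variance-optimal sampler VarOpt at every node. They leave information flow DAGs for future work.

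Their benchmark is an optimal sample of the aggregated data. In particular, they conjecture a constant ratio against VarOpt with the *smallest* capacity at which sampling occurs. With unequal capacities, that benchmark can be arbitrarily far from the optimum. If $s$ equally loaded servers each send $k$ records to a large collector, the achievable variance can be $s$ times smaller than that of a $k$-sample. We therefore leave that conjecture aside and study the optimization problem itself.

### 1.2 Local Decisions and the Global Optimum

The best action at a node depends on things it cannot see. A record is cheap to keep if it will merge with another record of the same key, and expensive if it will hold a slot at many congested nodes. A clairvoyant scheme can exploit this, and a general protocol can also use feedback and coding. We show that a memoryless local rule competes with both.

### 1.3 Contribution

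We define a convex program $\Psi(D,k)$ from the data set $D$ and the capacities $k$, and prove the following.

- *Lower bound:* Every sampling scheme, even a clairvoyant one, has $\Sigma V\ge\Psi(D,k)$ (Theorem 5.4).
- *Instance optimality:* On every tree, a new operator InvSq achieves $O(\varepsilon^{-3})\Psi(D,k)$ with capacities at least $(1+\varepsilon)k_v+2$. For $k_v\ge1$, it achieves $\Psi(D,k)$ itself with capacities $O(k_v)$. DAGs with fixed routes of at most $L$ nodes need $O(\log L)$ more records per node (Theorem 6.1).
- *Separation:* SA[VarOpt] has no such guarantee (Theorem 6.5).
- *Arbitrary protocols:* Every unbiased protocol on a tree with $b_v$ bits per edge has $\Sigma V\ge\Psi(D,O(b))$ in the worst case over data sets dominated by $D$. The constant does not depend on the tree (Theorem 7.1).
- *General networks:* On an undirected network with $n$ vertices, a mixture of trees gives a similar comparison with high probability. The cost is a factor $O(\log n)$ and an additive polynomial in $n$ in the records per link (Theorem 8.1).

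Sections 2 and 3 cover applications and related work. Section 4 gives the operator, Section 5 the program, and Section 6 the analysis. Sections 7 and 8 treat general protocols and networks, and Section 9 the implementation.

## 2. APPLICATIONS

In a measurement hierarchy, routers, regional collectors and archives have very different budgets, and the loads are not known in advance. Our result shows that sampling rates need not be coordinated: each device can simply fill its own budget. A stream whose memory allowance changes over time is the special case of a path.

A flow cache that exports expired keys to slower storage is a DAG. It consists of two paths, with each key moving from the first to the second when it expires. Theorem 6.1 applies when the export times do not depend on the sampling outcomes.

## 3. RELATED WORK

### 3.1 Summaries of a Single Size

VarOpt [3, 6] minimizes $\Sigma V$ on aggregated data. It keeps a key of weight $x$ with probability $\min\{1,x/\tau\}$ and adjusted weight $\max\{x,\tau\}$, where $\tau$ makes the probabilities sum to the sample size. For unaggregated data, work after [5] includes Ting's Unbiased Space Saving [19] and priority-based aggregation [9]. We know of no earlier comparison with the optimum for the given tree, capacities and data.

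### 3.2 Summarization in Networks

Load shedding chooses sampling rates in a dataflow by optimization, using load statistics gathered centrally or propagated between nodes [1, 18]. Yang, Grover and Kar [20] show that distortion accumulates when independent Gaussian sources are summed on a tree. Their bounds match in the limit of small distortion. Topology-dependent communication bounds for other tasks appear in [4, 10].

### 3.3 Techniques We Build On

Pairwise transfers that preserve totals and create negative correlation come from pivotal sampling and dependent rounding [7, 16]. Choosing victims in inverse proportion to their cost is the idea of the Harmonic caching algorithm [12]. Comparison with a smaller clairvoyant memory is due to Sleator and Tarjan [15].

Our converse uses the rectangle property and the direct-sum method of information complexity [2], and an inequality of Russo and Zou [14]. Benchmarks defined by sub-data sets occur in private estimation [8]. Section 8 relies on Räcke's decomposition [11]. For convex duality see [13].

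## 4. INVERSE-SQUARE SUMMARIZATION

A *record* is a key with a positive adjusted weight. The operator $\mathrm{InvSq}_K$ takes records with distinct keys. While more than $K$ remain, it plays the following *game*.

1. Choose a pair of records $\{a,b\}$ with probability proportional to $\min\{x_a,x_b\}^{-2}$, where $x_a,x_b$ are their weights.
2. Toss a fair coin, and move weight $\min\{x_a,x_b\}$ from the loser to the winner.
3. Discard the loser if its weight is zero.

We write SA[InvSq] for the scheme in which every node adds its inputs key by key and applies this operator.

Each game discards a record with probability at least $1/2$, so the process terminates. It preserves total weight. The weight of each key is a bounded martingale, and the product of the weights of two different keys is a supermartingale. Thus SA[InvSq] is unbiased and has non-positive covariances.

Two questions preview the analysis.

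- *Why the inverse square?* Suppose there are $n$ records, and let $Z$ be the normalizing constant in step 1. Every record has the same expected squared change, $u=(n-1)/Z$. The variance of a game can therefore be charged to any constant fraction of the records.
- *Which records pay?* Those that an optimal scheme would have sampled more aggressively. Since the optimal scheme has less capacity, there are usually many of them.

## 5. THE VARIANCE PROGRAM

**Networks.** A network is a finite DAG of nodes leading to a *collector*, which holds no data and has no capacity limit. A point $j\in D$ has a key $i(j)$, a weight $w_j>0$ and an entry node. For each node and key, a fixed successor specifies where a record with that key is sent. The collector adds what it receives and outputs $A$.

Each point thus has a *route*, the sequence of nodes starting at its entry node. Let $L$ bound the number of nodes on a route. Let $D_{iv}$ be the set of points of key $i$ whose route contains $v$. The network is a *tree* if successors do not depend on the key. Capacities $k_v$ are positive reals.

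**DEFINITION 5.1.** In a *sampling scheme*, the nodes act in topological order. Node $v$ forms the key-wise sum $x$ of its points and incoming records. It outputs a random $x'\ge0$ whose expectation, given all earlier events, is $x$. The scheme has *capacities* $k$ if the expected number of records output by each $v$ is at most $k_v$.

The law of $x'$ may depend on the network, the whole data set and all earlier events. So the definition includes clairvoyant schemes.

**Shares.** Give each point a *share* $Y_j$, initially $w_j$. When a record's weight is multiplied by a factor, multiply the shares of its points by that factor. Each $Y_j$ is a nonnegative martingale, and a record's weight is the sum of its shares.

**DEFINITION 5.2.** For $\sigma\in[0,\infty)^D$ let $Q_{iv}=\sum_{j\in D_{iv}}w_j^2/\sigma_j$. The *load* of key $i$ at $v$ is $Q_{iv}/(1+Q_{iv})$, read as $1$ if $Q_{iv}=\infty$. Define
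$$\Psi(D,k)=\min\Big\{\sum_j\sigma_j\;:\;\sum_i\frac{Q_{iv}}{1+Q_{iv}}\le k_v\ \text{ for all }v\Big\}.$$

For a single node, it is best to take $\sigma_j$ proportional to $w_j$ within each key. The program then minimizes $\sum_iw(i)^2(1/p_i-1)$ over loads $p_i\le1$ with $\sum_ip_i\le k$. Its value is the variance of VarOpt.

Write $D'\le D$ if $D'$ is obtained by lowering weights in $D$, possibly to zero.

**LEMMA 5.3.** *The program is convex. If $D'\le D$ then $\Psi(D',k)\le\Psi(D,k)$. For $c\ge1$, $\Psi(D,ck)\le\Psi(D,k)/c$.*

PROOF. For nonempty $D_{iv}$, the function $1/Q_{iv}$ is a multiple of a weighted harmonic mean, so it is concave in $\sigma$. The load $1/(1+1/Q_{iv})$ is therefore convex. Lowering weights lowers loads. Dividing $\sigma$ by $c$ multiplies each load by at most $c$. □

**THEOREM 5.4.** *Every sampling scheme with capacities $k$ has $\Sigma V\ge\Psi(D,k)$.*

PROOF. Assume $\Sigma V<\infty$. Let $j,l$ have the same key. A node either multiplies both shares by one factor of conditional mean $1$, or changes at most one of them. Hence the final shares satisfy $\mathrm{Cov}[Y_j,Y_l]\ge0$.

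Put $\sigma_j=\sum_{l:\,i(l)=i(j)}\mathrm{Cov}[Y_j,Y_l]$, so that $\sum_j\sigma_j=\Sigma V$. It suffices to show that $v$ outputs key $i$ with probability at least its load.

If $\sigma_j=0$ for some $j\in D_{iv}$, then $Y_j=w_j$ almost surely, and the probability is $1$. Otherwise let $X=\sum_{j\in D_{iv}}c_jY_j$ with $c_j=w_j/\sigma_j$. Then $\mathsf E[X]=Q_{iv}$. Using $c_jc_l\le(c_j^2+c_l^2)/2$ and the nonnegative covariances,
$$\mathrm{Var}[X]\le\sum_{j\in D_{iv}}c_j^2\sigma_j=Q_{iv}.$$
By Cauchy–Schwarz, $\Pr[X>0]\ge Q_{iv}/(1+Q_{iv})$. Finally, $X>0$ only if $v$ outputs key $i$. □

## 6. CAPACITY-CONSTRAINED SUMMARIES

**THEOREM 6.1.** *Let $0<\varepsilon\le1$. Put $\Delta=0$ for a tree and $\Delta=\lceil\log_2L\rceil$ otherwise. If each node $v$ applies InvSq with an integer capacity*
$$K_v\ge(1+3\varepsilon)k_v+2+2\Delta,$$
*then $\Sigma V\le2816\,\varepsilon^{-3}\,\Psi(D,k)$.*

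The algorithm uses only $K_v$. The quantities $\varepsilon$, $k$ and $\sigma$ appear only in the analysis.

### 6.1 Charging the Variance

Fix a feasible $\sigma$. We bound $\Sigma V$ in terms of $\sum_j\sigma_j$. Increasing $\sigma$ preserves feasibility, so by taking a limit we may assume $\sigma>0$. Put $t_j=\sigma_j/w_j$.

View the execution as one sequence of merges and games, starting with one record per point. All processes below are bounded, and the expected number of steps is finite. Call $nu$ the *cost* of a game, with $n,u$ as in Section 4. By orthogonality of martingale increments, $\Sigma V$ is the expected total cost.

The *mass* of a record is $m=\sum Y_j/t_j$, summed over its points. Write $m(j)$ for the mass of the record containing $j$. Let $\theta_0=44/\varepsilon^2$. The *level* of a game is the least $\theta\in\{\theta_0,2\theta_0,4\theta_0,\dots\}$ such that at least $\varepsilon n/4$ of the node's $n$ records have mass at most $\theta$. It is determined before the pair is drawn. Define
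$$\phi_j^\theta=\frac{\theta\,t_jY_j}{1+m(j)/\theta},$$
with $\phi_j^\theta=0$ once $j$ has been discarded.

**LEMMA 6.2.** *Each $\phi_j^\theta$ is a supermartingale. A game of level $\theta$ decreases $\sum_j\phi_j^\theta$ in conditional expectation by at least $\varepsilon/32$ times its cost.*

PROOF. Merges leave shares unchanged and only increase $m(j)$. In a game, condition on the pair. A participating record of weight $x$ and mass $m$ is multiplied by $1\pm\delta$ with equal probabilities, for some $\delta\le1$. With $\mu=m/\theta$ and $f(s)=s/(1+s\mu)$,
$$f(1)-\frac{f(1+\delta)+f(1-\delta)}2=\frac{\delta^2\mu}{(1+\mu)\big((1+\mu)^2-\delta^2\mu^2\big)}\ge\frac{\delta^2\mu}{(1+\mu)^3}.$$
So for each $j$ in the record, $\phi_j^\theta$ decreases in expectation by at least $\delta^2m\,t_jY_j/(1+\mu)^3$.

Cauchy–Schwarz gives $m\sum t_jY_j\ge x^2$. If $m\le\theta$, the record therefore contributes a decrease of at least $(\delta x)^2/8$. Averaged over the choice of pair, this is $u/8$. There are at least $\varepsilon n/4$ such records. □

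### 6.2 High Levels Are Rare

Let $T=T_j^\theta$ be the time just before the first game of level $\theta$ at which $j$ belongs to one of the node's records. Put $T=\infty$ if there is no such game.

**LEMMA 6.3.** $\mathsf E[Y_j(T);\,T<\infty]\le w_j(\theta_0/\theta)^2$.

PROOF. For $\theta=\theta_0$ this is optional stopping. Let $\theta\ge2\theta_0$.

*Many records have large mass.* Call key $i$ *saturated* at $v$ if $Q_{iv}>1/\varepsilon$. Feasibility implies that at most $(1+\varepsilon)k_v$ keys are saturated at $v$, and that
$$\sum_i\min\{Q_{iv},1/\varepsilon\}\le(1+1/\varepsilon)k_v\le2k_v/\varepsilon.\tag{1}$$
At a game of level $\theta$ at $v$, the number of records of mass above $\theta/2$ exceeds
$$(1-\varepsilon/4)(K_v+1)\ge(1+2\varepsilon)k_v+2+\Delta.$$
At least $\lfloor\varepsilon k_v\rfloor+2+\Delta$ of them thus have keys that are unsaturated at $v$ and different from $i(j)$.

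*A tail bound.* For each key $i\ne i(j)$ fix a set $S_i$ of its points, and let $M_i=\sum_{l\in S_i}Y_l/t_l$. Suppose that initially $\sum_iM_i\le4z/\varepsilon^2$. For an integer $q\ge2$ consider
$$Y_j\sum_{|J|=q}\ \prod_{i\in J}M_i,$$
where $J$ ranges over sets of keys other than $i(j)$. The factors of each term belong to different keys. A game changes at most two of them, by mean-zero amounts of opposite signs. The expression is therefore a nonnegative supermartingale. Its initial value is at most $w_j(4z/\varepsilon^2)^q/q!$.

Let $\mathcal E$ be the event that $T<\infty$ and at least $q$ of the $M_i(T)$ exceed $\theta/2$. Optional stopping, $q!\ge(q/e)^q$ and $16e<44$ give
$$\mathsf E[Y_j(T);\mathcal E]\le w_j\Big(\frac{8ez}{\varepsilon^2\theta q}\Big)^q\le w_j\Big(\frac{\theta_0}\theta\Big)^2\Big(\frac z{2q}\Big)^q.\tag{2}$$

*DAGs.* For each node $v$ on the route of $j$, take $S_i=D_{iv}$ for keys unsaturated at $v$, and $S_i=\emptyset$ otherwise. Take $z=\varepsilon k_v$ and $q=\lfloor z\rfloor+2+\Delta$. By (1), the bound (2) applies. If $T$ occurs at $v$, then $\mathcal E$ holds. Since $(z/2q)^q\le2^{-\Delta}\le1/L$, summing over the route proves the lemma.

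*Trees.* For each integer $a$, let class $a$ consist of the nodes on the route of $j$ with $2^a\le k_v<2^{a+1}$. Along the route, the sets $D_{iv}$ increase. For a nonempty class, let $S_i$ be the largest $D_{iv}$ among its nodes at which $i$ is unsaturated, or $\emptyset$ if there is none.

Take $z=\varepsilon2^a$ and $q=\lfloor z\rfloor+2$. Applying (1) at the last node of the class shows that initially $\sum_iM_i\le4z/\varepsilon^2$. If $T$ occurs at any node of the class, each unsaturated record of key $i\ne i(j)$ there has mass at most $M_i$. Hence $\mathcal E$ holds.

It remains to sum $(z/2q)^q$ over the classes. Those with $z<1$ have $q=2$ and contribute at most $1/12$. The others have distinct values $q\ge3$ and contribute at most $\sum_{q\ge3}2^{-q}=1/4$. □

PROOF OF THEOREM 6.1. Games of level $\theta$ affect $\phi_j^\theta$ only from time $T_j^\theta$ on. The expected sum of its conditional decreases from that time on is at most
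$$\mathsf E[\phi_j^\theta(T);\,T<\infty]\le\theta t_jw_j(\theta_0/\theta)^2=\sigma_j\theta_0^2/\theta.$$
By Lemma 6.2,
$$\Sigma V\le\frac{32}\varepsilon\sum_\theta\frac{\theta_0^2}\theta\sum_j\sigma_j=\frac{2816}{\varepsilon^3}\sum_j\sigma_j.\qquad\square$$

Taking $\varepsilon=1$, replacing $k$ by $2816k$ and using Lemma 5.3 gives the following.

**COROLLARY 6.4.** *There is an absolute constant $C_0$ such that, on every tree with all $k_v\ge1$, SA[InvSq] with capacities $K_v\ge C_0k_v$ has $\Sigma V\le\Psi(D,k)$.*

### 6.3 The Cost of Local Optimality

VarOpt never thins records above its current threshold, however long they occupy memory. This prevents instance optimality.

**THEOREM 6.5.** *For all positive integers $C,h$ there are a tree, capacities $k$ and a data set on which SA[VarOpt] with capacities $Ck$ has at least $h/(288C^3)$ times the $\Sigma V$ of a sampling scheme with capacities $k$.*

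PROOF. Take a complete 5-ary tree of height $h$ whose top node reports to the collector. Each leaf has capacity $3C$ and holds $6C^2$ private keys of weight $1/2$. A node at height $\ell\ge1$ has capacity $(3C+1)5^\ell$. It holds one point of weight $1/8$ for each key in a set $U_\ell$ of size $2C5^\ell$. This set is common to all nodes at height $\ell$, and its keys enter nowhere else.

One scheme keeps a uniformly random key at each leaf, with weight $3C^2$, and never samples again. At height $\ell$ it outputs at most $(1+5C/2)5^\ell$ records, which fits. It has $\Sigma V\le9C^45^h$.

Under SA[VarOpt], each leaf outputs $3C^2$ records of weight $1$. We show by induction that these are never changed. At height $\ell$ they leave $r=C5^\ell$ free slots. The rest of the input is at most $r/2$ keys from earlier sets $U_{\ell'}$ and $2r$ new keys of weight $1/8$. At threshold $1/2$, the inclusion probabilities of this rest sum to at most $r$. So the actual threshold is at most $1/2$, which completes the induction.

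The $2r$ new keys have equal inclusion probabilities summing to at most $r$. Each therefore gains variance at least $1/64$. There are $5^{h-\ell}$ nodes at height $\ell$, so each height contributes at least $C5^h/32$. Hence $\Sigma V\ge hC5^h/32$. □

## 7. ARBITRARY PROTOCOLS

Consider a tree rooted at the collector, and identify each node with the edge to its parent. A *protocol* runs in finitely many rounds, with messages in both directions. Each message is any function of the sender's data, the messages it has received, and a shared random string $\omega$. The collector outputs real numbers $A(i)$.

The protocol has *budgets* $b_e>0$ if, for each $\omega$, the complete transcript $\Pi_e$ of edge $e$ takes at most $2^{b_e}$ values. The protocol may be tailored to $D$. It could then output the answer for $D$ with no communication, so we test it on all $D'\le D$.

**THEOREM 7.1.** *There is an absolute constant $C_1$ with the following property. If a protocol on a tree has budgets $b$, and is unbiased with $\Sigma V\le V$ on every $D'\le D$, then $V\ge\Psi(D,C_1b)$.*

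With Corollary 6.4 and Lemma 5.3, this gives the following.

**COROLLARY 7.2.** *Under the same assumptions, if all $b_e\ge1$, then SA[InvSq] with $O(b_e)$ records on each edge $e$ has $\Sigma V\le V$ on every $D'\le D$.*

The proof uses duality to split $\Psi$ into two parts, and bounds each with its own random input.

### 7.1 Random Inputs and Views

Our inputs $D'\le D$ depend on independent uniform signs $\xi_g$, also independent of $\omega$. Each sign affects a *group* $g$ of points with one key. Groups may overlap. The weight of key $i$ in $D'$ is a constant plus $\sum_g\alpha_g\xi_g$, summed over its groups. With expectations taken over both the signs and $\omega$, unbiasedness gives
$$\mathsf E[A(i)\xi_g]=\alpha_g\ \text{ for groups }g\text{ of key }i,\qquad\sum_i\mathrm{Var}[A(i)]\le V+\sum_g\alpha_g^2.\tag{3}$$

Partition the nodes and the collector into *blocks*. A group is *contained* in a block if all its points enter there. A *view* $G$ consists of $\omega$, the transcripts of all edges between blocks, and the signs of some groups. These must include every group not contained in a single block.

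**LEMMA 7.3.** *Let $\mathcal B$ be a block that does not contain the collector. Let $S$ be a function of the signs of groups contained in $\mathcal B$, and let $\eta=\mathsf E[S\mid G]$. If $X$ is a square-integrable function of $G$ and of the signs of groups not contained in $\mathcal B$, then $\mathsf E[\eta X]=\mathsf E[SX]$. Each $A(i)$ is such a function.*

PROOF. Fix $\omega$ and the revealed signs. By induction on rounds, the transcripts between blocks take prescribed values exactly when each block, fed its prescribed incoming messages, produces its prescribed outgoing messages. This is a separate condition on the unrevealed signs of each block. So the signs of different blocks are independent given $G$. The output is determined by $G$ and the signs of the collector's block. □

We measure entropy $H$ and mutual information $I$ in bits, and use two standard facts. First, if $X_1,X_2,\dots,Z$ are independent, then
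$$\sum_aI(X_a;\Pi,Z)\le I(X_1,X_2,\dots;\Pi\mid Z).\tag{4}$$
Second, if $S=\sum\alpha_g\xi_g$ over a collection $X$ of signs and $F=\sum\alpha_g^2$, then [14]
$$\mathsf E\big[\mathsf E[S\mid G]^2\big]\le2F\,I(X;G).\tag{5}$$
Indeed, $\mathsf E[\exp(tS)]\le\exp(t^2F/2)$. The variational formula for relative entropy gives $(\mathsf E_\nu S)^2\le2F\,\mathrm{KL}(\nu\,\|\,\text{uniform})$ for every posterior $\nu$, and we average over $G$.

### 7.2 Prices

Put $k=1304\,b$. The program is convex, and it is strictly feasible for large $\sigma$. By duality, for any $\gamma>0$ there are prices $\lambda_e>0$ such that for every $\sigma\ge0$,
$$\Psi(D,k)+\sum_e\lambda_ek_e-\gamma\le\sum_j\sigma_j+\sum_{i,e}\lambda_e\frac{Q_{ie}}{1+Q_{ie}}.\tag{6}$$
Here we have raised the optimal multipliers slightly to make them positive. Regard $\lambda_e$ as the length of $e$, and put $\Lambda=\sum_e\lambda_eb_e$.

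For a set $B$ of edges closed under taking ancestors, let $d_j(B)$ be the length of the part of $j$'s route outside $B$. For each key $i$, choose such a set $B_i$ minimizing
$$\lambda(B)+\sum_{j:\,i(j)=i}w_j\sqrt{d_j(B)}.$$
Write $d_j=d_j(B_{i(j)})$, and define
$$\mathrm{Buy}=\sum_i\lambda(B_i),\qquad\mathrm{Rent}=\sum_jw_j\sqrt{d_j}.$$
Substitute $\sigma_j=w_j\sqrt{d_j}$ in (6). Bound the load by $1$ on $B_i$ and by $Q_{ie}$ elsewhere. This gives
$$\Psi(D,k)+1304\Lambda-\gamma\le\mathrm{Buy}+2\,\mathrm{Rent}.\tag{7}$$

**LEMMA 7.4.** *(i) If $B_i$ contains a downward path of length $h$ starting with $e$, then $w(D_{ie})\ge\sqrt h$.*

*(ii) If $e\notin B_i$ and all edges above $e$ are in $B_i$, then $\sum_{j\in D_{ie}}w_j/\sqrt{d_j}\le2$.*

PROOF. For (i), take the longest such path. Removing $e$ and its descendants from $B_i$ saves at least $h$ and costs at most $w(D_{ie})\sqrt h$. For (ii), adding $e$ costs $\lambda_e$ and saves at least $\lambda_e\sum_{j\in D_{ie}}w_j/(2\sqrt{d_j})$. Neither change can improve on $B_i$. □

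### 7.3 Bought Edges

**LEMMA 7.5.** $\mathrm{Buy}\le67(V+8\Lambda)$.

PROOF. *Paths.* Partition each $B_i$ into paths by repeatedly taking a highest uncovered edge and a longest downward path starting with it. For a path $P$ of length $\ell_P$, let $e_P$ be its lowest edge such that the part from $e_P$ downward has length at least $\ell_P/2$. The part from $e_P$ upward also has length at least $\ell_P/2$. Both parts include $e_P$.

Put $r_P=\sqrt{\ell_P/2}$. Lemma 7.4(i) gives $w(D_{ie_P})\ge r_P$. If another path $P'$ of $B_i$ has $e_{P'}$ below $e_P$, then all of $P'$ lies below $e_P$. Since $P$ was longest, $\ell_{P'}\le\ell_P/2$.

*The input.* Let $P$ claim the fraction $r_P/w(D_{ie_P})$ of each point in $D_{ie_P}$. Each point grants its claims from the highest path to the lowest, until its weight runs out. Let $a_{Pj}$ be the amount granted, and let $a_P=\sum_ja_{Pj}\le r_P$.

Value each unit claimed by $P$ at $r_P$. Suppose $P^*$ is the first path that $j$ does not satisfy in full. Then $j$ grants value at least $w_jr_{P^*}$ and denies value at most $w_jr_{P^*}/(1-2^{-1/2})\le4w_jr_{P^*}$. Hence $\sum_Pa_Pr_P\ge\frac15\sum_Pr_P^2$. By Cauchy–Schwarz, $\sum_Pa_P^2\ge\frac1{25}\sum_Pr_P^2=\mathrm{Buy}/50$.

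Give each path with $a_P>0$ a sign, and set
$$w_j'=w_j-\sum_Pa_{Pj}(1-\xi_P)/2.$$
Then $D'\le D$ and $\alpha_P=a_P/2$. In particular, $\alpha_P^2\le\ell_P/8$ and $F:=\sum_P\alpha_P^2\ge\mathrm{Buy}/200$.

*Information.* Say that $P$ is *under* $e$ if $e_P$ is $e$ or a descendant of $e$. Let $G_e$ consist of $\omega$, $\Pi_e$ and the signs of all paths not under $e$. Let $I_{ie}$ be the mutual information between $G_e$ and the signs of key $i$'s paths under $e$. By (4), $\sum_iI_{ie}\le b_e$.

Fix $i$, and let $\mathcal A$ be the set of highest edges with $I_{ie}\le1/8$. For $e\in\mathcal A$, let $S_e=\sum\alpha_P\xi_P$ and $F_e=\sum\alpha_P^2$, both summed over key $i$'s paths under $e$. Put $\eta_e=\mathsf E[S_e\mid G_e]$. By (5), $\mathsf E[\eta_e^2]\le F_e/4$.

Take as blocks the subtrees below the edges of $\mathcal A$, and the rest of the tree. Let $G$ be the view revealing the signs of all paths, of any key, that are under no edge of $\mathcal A$. Then $G_e$ determines $G$, and adds to it only signs from other blocks. Lemma 7.3 therefore gives $\eta_e=\mathsf E[S_e\mid G]$. For distinct $e,e'\in\mathcal A$, it also gives
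$$\mathsf E[\eta_e\eta_{e'}]=\mathsf E[\eta_eS_{e'}]=\mathsf E[S_eS_{e'}]=0,\qquad\mathsf E[\eta_eA(i)]=F_e.$$
The $\eta_e$ have mean zero, so Bessel's inequality yields $\mathrm{Var}[A(i)]\ge4\sum_{e\in\mathcal A}F_e$.

If a path $P$ of key $i$ is under no edge of $\mathcal A$, then $I_{ie}>1/8$ from $e_P$ upward. Its own edges thus contribute at least $\ell_P/16\ge\alpha_P^2/2$ to $\sum_e\lambda_eI_{ie}$. Combining the two cases,
$$\mathrm{Var}[A(i)]+8\sum_e\lambda_eI_{ie}\ge4\sum_{P\text{ of key }i}\alpha_P^2.$$
Sum over $i$ and use (3). We obtain $V+8\Lambda\ge3F\ge3\,\mathrm{Buy}/200$. □

### 7.4 Rented Edges

The distances $d_j$ may span many scales. Treating one scale at a time would lose a factor equal to their number. We avoid this with an entropy sum that telescopes across scales.

**LEMMA 7.6.** $\mathrm{Rent}\le12(V+32\Lambda)$.

PROOF. Assume $\mathrm{Rent}>0$. The *depth* of a node is its distance from the collector. We place each point at its entry node, and write lca for lowest common ancestor.

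*The input.* A point with $d_j>0$ has *scale* $R$, the integer power of two with $4R\le d_j<8R$. Keep only the points whose scale has even exponent, or only those with odd exponent, so as to retain at least half of Rent.

For a retained point put $\rho_j=R(\lfloor\mathrm{depth}(j)/R\rfloor-1)$. Then $\rho_j+R\le\mathrm{depth}(j)<\rho_j+2R$. Two retained points are in the same group if they have the same key, scale and value $\rho_j$, and their lca has depth at least $\rho_j$. This is an equivalence relation. Write $R_g,\rho_g$ for the common values. Set $w_j'=w_j(1+\xi_g)/2$ for $j\in g$, and leave other points unchanged. Thus $\alpha_g=w(g)/2$.

Suppose that $j\in g$ has key $i$, and that the lca of $j$ and a node $x$ has depth at least $\rho_g$. This lca is less than $2R_g$ above $j$, while $d_j\ge4R_g$. Therefore:

(∗) The path from $x$ to the collector has length more than $2R_g$ outside $B_i$. Its last edge outside $B_i$ is the same as that of $j$.

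In particular, one application of Lemma 7.4(ii) covers all of $g$. It gives $\alpha_g\le\sqrt{8R_g}\le3\sqrt{R_g}$. With $U=\sum_g\alpha_g\sqrt{R_g}$, we have
$$\sum_g\alpha_g^2\le3U,\qquad\mathrm{Rent}\le2\sum_g2\alpha_g\sqrt{8R_g}\le12U.\tag{8}$$

*Nested views.* Let $R_{\max}$ be the largest scale of a group, and let $s$ be uniform in $[0,4R_{\max})$. The shift $s$ is used only in the analysis.

For each power of two $R\le R_{\max}$, cut the depth axis into *bands* $[\rho,\rho+4R)$ with $\rho\in s+4R\mathbb Z$. Define a partition $\mathcal P(R,s)$ as follows. Two nodes share a block if they lie in the same band $[\rho,\rho+4R)$ and their lca has depth at least $R\lfloor\rho/R\rfloor$. The edges between blocks are exactly those whose endpoints lie in different bands.

Let $\Pi(R,s)$ be the transcripts of these edges. Let $Z(R,s)$ consist of $\omega$, the signs of groups of scale greater than $R$, and the signs of groups not contained in a block. Together they form a view $G(R,s)$. Let $X_R$ denote the signs of scale $R$.

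The partition $\mathcal P(R/2,s)$ refines both $\mathcal P(R,s)$ and $\mathcal P(R,s+2R)$. Its bands are contained in theirs, and its lca thresholds are at least as deep. Its band boundaries are the union of theirs. Consequently:

- $\Pi(R/2,s)$ consists of $\Pi(R,s)$ and $\Pi(R,s+2R)$.
- $Z(R/2,s)$ includes $Z(R,s)$, $Z(R,s+2R)$ and $X_R$.

In particular, $G(R/2,s)$ determines $G(R,s)$.

Call $g$ *active* if $s+4R_g\mathbb Z$ meets $[\rho_g,\rho_g+R_g)$. This has probability $1/4$. An active group is contained in a block $\mathcal B_g$ of $\mathcal P(R_g,s)$ whose lca threshold is $\rho_g$. For fixed $s$ and active $g$, put
$$\eta_g=\mathsf E[\xi_g\mid G(R_g,s)],\qquad y_g=\mathsf E[\eta_g^2].$$

*Telescoping.* Define
$$h(R)=\mathsf E_s\,H\big(\Pi(R,s)\mid Z(R,s)\big),\qquad h'(R)=\mathsf E_s\,H\big(\Pi(R,s)\mid Z(R,s),X_R\big).$$
The two properties above, subadditivity of entropy and periodicity in $s$ give $h(R/2)\le2h'(R)$. The signs of active groups of scale $R$ are independent of $Z(R,s)$. So (4) and (5) give
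$$\mathsf E_s\sum_{g\text{ active},\,R_g=R}Ry_g\le2R\big(h(R)-h'(R)\big)\le2\Big(R\,h(R)-\frac R2\,h(R/2)\Big).$$
At scale $R_{\max}$, edge $e$ joins different bands with probability at most $\lambda_e/(4R_{\max})$. Hence $R_{\max}h(R_{\max})\le\Lambda/4$. Summing over all powers of two from the smallest scale to $R_{\max}$,
$$\mathsf E_s\sum_{g\text{ active}}R_gy_g\le\Lambda/2.\tag{9}$$

*Orthogonality.* Fix $s$ and an active group $g$ of key $i$. Statement (∗) applies to every node of $\mathcal B_g$, so the collector is not in $\mathcal B_g$.

Let $g'\ne g$ be active, with key $i$ and $R_{g'}\le R_g$. We claim that no point of $g'$ lies in $\mathcal B_g$. Otherwise (∗) gives $8R_{g'}>2R_g$, and the parity restriction forces $R_{g'}=R_g$. Both groups are then active in the same band, so $\rho_{g'}=\rho_g$. The lca condition now makes them the same group, a contradiction.

Since $G(R_{g'},s)$ determines $\eta_g$, Lemma 7.3 and (3) give
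$$\mathsf E[\eta_g\eta_{g'}]=\mathsf E[\eta_g\xi_{g'}]=\mathsf E[\xi_g\xi_{g'}]=0,\qquad\mathsf E[\eta_gA(i)]=\alpha_g.$$
In particular $y_g>0$. Apply Bessel's inequality to each key:
$$\sum_i\mathrm{Var}[A(i)]\ge\sum_{g\text{ active}}\frac{\alpha_g^2}{y_g}\ge\sum_{g\text{ active}}\Big(16\alpha_g\sqrt{R_g}-64R_gy_g\Big).$$
By (9), the right side averages over $s$ to at least $4U-32\Lambda$. By (3) and (8), the left side is at most $V+3U$. So $U\le V+32\Lambda$, and (8) completes the proof. □

PROOF OF THEOREM 7.1. Substituting Lemmas 7.5 and 7.6 into (7) gives
$$\Psi(D,1304b)+1304\Lambda-\gamma\le91V+1304\Lambda.$$
Since $\gamma$ is arbitrary, $\Psi(D,1304b)\le91V$. By Lemma 5.3, we can take $C_1=91\cdot1304$. □

## 8. UNDIRECTED NETWORKS

Consider a connected undirected network with $n$ vertices, $m$ links and budgets $b_e>0$. One vertex, which holds no data, is the collector. Protocols are defined as in Section 7 and may use the links in any way.

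**THEOREM 8.1.** *For $0<\delta\le1/2$ there is an unbiased scheme, depending only on the network and $\delta$, that sends*
$$O\big(b_e\log n+mn\log(n/\delta)\big)$$
*records over each link $e$. It uses a shared, fully random hash of the keys. Suppose some protocol with budgets $b$ is unbiased with $\Sigma V\le V$ on every $D'\le D$. Then there is an event of probability at least $1-\delta$, determined by the hash, conditioned on which the scheme is unbiased with $\Sigma V\le V$ on $D$.*

PROOF. Räcke [11] proves that there are trees $T_a$ and probabilities $\mu_a$ with the following properties. The leaves of each tree are the network's vertices. Each tree node is mapped to a vertex, with leaves mapped to themselves. Each tree edge $f$ is mapped to a path joining the images of its endpoints. If $b(f)$ is the total budget of the network cut induced by $f$, then every link $e$ satisfies
$$\sum_a\mu_a\sum_{f\in T_a:\ e\in\mathrm{path}(f)}b(f)=O(b_e\log n).$$
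After suppressing nodes of degree two, each tree has $O(n)$ edges. By Carathéodory's theorem, $m+1$ trees suffice. Root each at the collector.

Relaying messages simulates the given protocol on $T_a$ with budgets $b(f)$. By Theorem 7.1 and Lemma 5.3, for an absolute constant $C$ there is a vector $\sigma^a$, feasible for capacities $Cb(f)$, with $\sum_j\sigma_j^a\le V/5632$.

Hash each key independently to tree $a$ with probability $\mu_a$. Under $\sigma^a$, the load on $f$ of the keys hashed to $a$ is a sum of independent variables in $[0,1]$. Its mean is at most $C\mu_ab(f)$. By a Chernoff bound, with probability at least $1-\delta$ all these loads are at most
$$k_{af}=2C\mu_ab(f)+O(\log(n/\delta)).$$

Run SA[InvSq] on each tree with capacities $\lceil4k_{af}\rceil+2$. This gives the stated number of records per link. For a hash in the good event, Theorem 6.1 bounds $\Sigma V$ by $2816\sum_j\sigma_j^{a(j)}$, where $a(j)$ is the tree of $j$'s key. The unconditional expectation of this bound is at most $V/2$. Conditioning on the good event at most doubles it. □

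## 9. IMPLEMENTATION

A game does not require enumerating pairs. Draw $a$ with probability proportional to $x_a^{-2}$, and draw $b$ uniformly from the other records. Accept if $a$ is the lighter of the two, breaking ties by key. The accepted pair has the required distribution, and each trial succeeds with probability at least $1/2$.

Store the records in a balanced search tree with subtree sizes and sums of $x^{-2}$. On a stream, SA[InvSq] then takes $O(\log K)$ expected arithmetic operations per point. Integer weights stay integer, so a record needs only a key and an integer no larger than the total weight. For integer data, the gap between records and bits in Corollary 7.2 is the length of one such record.

## 10. CONCLUSION

One convex program describes the best accuracy of sampling on every information flow tree, up to a constant factor in capacity. A local rule attains it by giving all records the same variance increment. In the sense of Corollary 7.2, feedback, coding and knowledge of the data save at most a constant times the record length in bandwidth.

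The constants in our proofs are large, and we have not evaluated the operator experimentally. The results assume nonnegative weights, and on directed networks they assume fixed routes. We do not know the best dependence on $\varepsilon$, or whether the additive $\log L$ term is necessary.
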